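# How Many Attributes Can a Model-Inversion Attack Expose?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Fredrikson, Jha and Naughton observed that slight noise in an adversary's side information defeats model inversion (MI) against parity-like models on uniform bits. They called this "invertibility interference." We show that it occurs for every model and every data distribution, and we determine its worst-case strength up to constant factors. Suppose that each attribute known to the adversary is independently lost or replaced with probability ε. Call an attribute exposed if an attack beats imputation on it by γ. The largest number of attributes that k bits of black-box answers can expose is Θ(k²/(εγ⁶)), however much the model has memorized. If the k bits are released without regard to what the adversary knows, the number is Θ(k²/(εγ⁴)). Neither bound depends on the number of attributes, their domains, or their correlations. For small ε, the second bound is tight already for Boolean attributes under bit flips. Both upper bounds come from explicit simulators that run the attack on a fabricated answer.**

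## I. Introduction

A model-inversion attack combines a model with partial knowledge of a person in order to infer that person's other attributes [2], [3]. Some of these inferences need no model, since attributes are correlated and can be *imputed* from one another. In experiments, MI attacks often do no better than imputation [4], [5].

Wu et al. [1] proposed to measure the extra risk due to the model by comparing two worlds, one with access to it and one without. For a Boolean model on uniform inputs, they identified this risk with influence. They also found that it can be fragile. The parity function reveals any one attribute to an adversary who knows all the others, but reveals almost nothing if that knowledge is slightly noisy. They proved such *invertibility interference* for functions with many coordinates of influence 1. Yeom et al. [6] later related inversion to influence and overfitting in linear regression.

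We ask how much a model can reveal under noise when nothing is assumed about the model or the data. Our contributions are the following.

- **Black-box access.** An adversary who receives $k$ bits of oracle answers gains advantage $\gamma$ on at most $O(k^2/(\varepsilon\gamma^6))$ attributes. The queries may depend on the side information, and the oracle may know the victim's whole record. We prove a lower bound that matches in all three parameters.
- **Released information.** For a model output, or a published model carrying $k$ bits of information about the victim, the answer is $\Theta(k^2/(\varepsilon\gamma^4))$. Tailoring queries to the side information therefore raises the worst case by a factor $\Theta(\gamma^{-2})$.
- **Boolean attributes.** The exponent 4 is attained in the noise model of [1] when the noise is small. On uniform inputs the exponent is at most 2.
- **A real/ideal theorem.** Outside a small set of attributes, a short output can be simulated efficiently, even against distinguishers that are given the true value of the attribute.

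**Earlier work.** The closest result we know is due to Ordentlich [7]. For the binary symmetric channel, he combines any two denoisers into one whose expected loss is within $o(1)$ of the better expected loss. We borrow his idea of adding extra noise, along with the unbiased loss estimates of universal denoising [8]. Our black-box simulator has a harder task, because the best of the $2^k$ answers may change with the realized noise.

The pinning lemma and correlation rounding [9], [10] use the chain rule to bound correlations after a random number of coordinates is revealed. For erasures and an unbounded simulator, that argument also yields the order of our upper bound for released information. It does not give a black-box simulator, and it does not determine the rate for queries.

Section II defines the games and Section III collects tools. Section IV treats black-box access, and Section V treats released information. Section VI discusses related notions. The proofs are in the appendix.

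## II. MI Attacks with Noisy Side Information

**Records and noise.** A *population* is any distribution of a record $X=(X_1,\dots,X_n)$ over finite domains $\mathcal X_j$. Fix $0<\varepsilon\le 1/2$ and a distribution $Q_j$ on $\mathcal X_j\cup\{\bot\}$ for each $j$. To *redraw* attribute $j$ is to overwrite it with a fresh sample from $Q_j$. The side information $Z$ for target $i$ is obtained from $X$ by redrawing attribute $i$, and redrawing every other attribute independently with probability $\varepsilon$.

If $Q_j$ is concentrated on $\bot$, the noise consists of *erasures*. If $Q_j$ is uniform on $\{-1,1\}$, it is the noise of the generator $\mathsf{gen}_\rho$ of [1], with $\rho=1-\varepsilon$.

**Objectives.** A guess $a$ about attribute $i$ earns $g_i(a,X_i)\in[0,1]$, where $g_i$ is an arbitrary gain function on a finite set of guesses [12]. Exact recovery is the case $g_i(a,x)=\mathbf 1[a=x]$.

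**Definition 1 (The two games).** *In the* query game, *a string $Y\in\{0,1\}^k$ is drawn from an arbitrary conditional distribution given $(X,Z)$. This distribution is the same for all targets. In the* release game, *it depends on $X$ alone. In both games,*

$$\mathsf{adv}_i=\max_{A_i}\mathbb E\,g_i(A_i(Z,Y),X_i)-\max_{A_i^*}\mathbb E\,g_i(A_i^*(Z),X_i).$$

*Attribute $i$ is* $\gamma$-exposed *if $\mathsf{adv}_i\ge\gamma$.*

Throughout, $k\ge1$. In the query game, one querying strategy must serve all targets. Otherwise the adversary could simply ask for the target.

**Example 1 (A memorizing classifier).** An adversary holding a noisy copy of a training record makes $k$ adaptive queries to a binary classifier, and then tries to repair the copy. This is a query game, whatever the training algorithm was.

**Example 2 (A disclosed prediction).** The model $f$ is public and the adversary learns $Y=f(X)$. This release game is Definition 10 of [1], with an arbitrary population and output range.

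**Limitations.** Our bounds count exposed attributes. A particular sensitive attribute may be one of them, as when $f(X)=X_1$. The noise must be independent across attributes. The populations in our lower bounds are artificial: they show that better general bounds are impossible, and say nothing about typical data.

## III. Preliminaries

**Correcting for noise.** Given $\phi:\mathcal X_j\to[0,1]$, put $\phi(\bot)=0$, draw $q\sim Q_j$, and define

$$\widehat\phi(v)=\frac{\phi(v)-\varepsilon\phi(q)}{1-\varepsilon}\in[-1,2].$$

An *$\varepsilon$-noisy copy* of $x_j$ is $x_j$ redrawn with probability $\varepsilon$. For such a copy $v$,

$$\mathbb E\,\widehat\phi(v)=\phi(x_j).\tag{1}$$

For a function of several arguments, the hat acts on the attribute value.

**An online learner.** We use a variant of regret matching⁺ [13], analyzed by the potential method [14]. It has a prior $\pi$ on a finite set and a parameter $\eta>0$, and starts with $R\equiv0$. In each round it plays the distribution $p(y)\propto\pi(y)\sinh(\eta R(y))$, or $p=\pi$ if these weights all vanish. It is then fed a payoff $u(y)\in[0,1]$ and updates

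$$R(y)\leftarrow\max\{0,\;R(y)+u(y)-\mathbb E_p u\}.$$

**Lemma 1.** *In a run of at most $h$ rounds, every interval $I$ of rounds and every distribution $P$ satisfy*

$$\sum_{s\in I}(\mathbb E_Pu_s-\mathbb E_{p_s}u_s)\le\frac{\mathrm{KL}(P\|\pi)+\ln2}{\eta}+\frac{\eta h}{2}.$$

**Lemma 2.** *For $\varepsilon\le1/2$, every point probability of $\mathrm{Bin}(t,\varepsilon)$ is at most $1/\sqrt{\varepsilon t}$.*

We write $\Phi$ for the standard normal distribution function. The odd function $2\Phi-1$ is $0.8$-Lipschitz, and $2\Phi(x)-1\ge0.68x$ on $[0,1]$.

## IV. Black-Box MI Attacks

### A. Simulating the Oracle

Fix attacks $A_i$ and a set $T$ of $t$ attributes. The simulator hides a few more attributes, runs the attack on every possible transcript, and scores the results on what it hid.

**Algorithm 1** (input $z$ and $i\in T$; parameter $\lambda$).

1. Put each $j\in T\setminus\{i\}$ into a set $H$ independently with probability $\lambda$. Redraw the attributes in $H$ to get $z'$.
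2. Find $\tilde y\in\{0,1\}^k$ maximizing $\sum_{j\in H}\widehat g_j(A_j(z',y),z_j)$.
3. Output $A_i(z',\tilde y)$.

It uses neither the model nor the population.

**Theorem 1.** *In the query game, for a suitable $\lambda$, the gain of Algorithm 1 averaged over $i\in T$ is at least the average gain of the attacks minus*

$$16\left(\frac{k^2}{\varepsilon t}\right)^{1/6}.$$

*This holds for each fixed record. In particular, at most $16^6k^2/(\varepsilon\gamma^6)$ attributes are $\gamma$-exposed.*

The last statement follows by taking $T$ to be the set of exposed attributes. Taking $T=[n]$ shows that a constant improvement over imputation on the average attribute requires $\Omega(\sqrt{\varepsilon n})$ bits from the oracle.

### B. The Most Invertible Oracles

Algorithm 1 throws information away, so one might expect a better simulator to exist. None does, even with unlimited time and full knowledge of the population.

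**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose $\sqrt{\varepsilon n}\ge\max\{100,k\}$, and let the noise be erasures. Then there are populations with $n$ attributes, and gain functions, such that:*

1. *in a query game, every attribute has $\mathsf{adv}_i\ge c\,(k^2/(\varepsilon n))^{1/6}$;*
2. *in a release game, every attribute has $\mathsf{adv}_i\ge c\,(k^2/(\varepsilon n))^{1/4}$.*

*In both cases $Y$ is generated deterministically.*

The construction is a staircase. Each time about $k/\gamma^2$ more attributes become known, they unlock a new kind of guess that is worth about $\gamma$ more than the previous kind. A $k$-bit secret adds a further $\gamma$ to the value of the new guess. Imputation cannot learn much of this secret before the next step is reached, whereas an adversary with an oracle asks for it. There is room for about $1/\gamma$ steps, and they must cover the $\sqrt{\varepsilon n}$ likely values of the number of known attributes. This gives $k/\gamma^3\approx\sqrt{\varepsilon n}$.

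A similar cube-root balance occurs in the analysis of the Ladder mechanism [16]. Our unlocking device is the set-by-set secret sharing of [15].

Choosing $n=\lfloor (c/\gamma)^6k^2/\varepsilon\rfloor$ gives our main conclusion.

**Corollary 1.** *For all $k\ge1$, all $\varepsilon\le1/2$, and all $\gamma$ below an absolute constant, the largest possible number of $\gamma$-exposed attributes in a query game is $\Theta(k^2/(\varepsilon\gamma^6))$.*

Theorem 2 uses long attributes and specially designed gain functions. We have not settled the following case.

**Question 1.** *Is the exponent 6 attained when the objective is exact recovery?*

## V. Released Outputs and White-Box MI Attacks

### A. Simulating a Release

When $Y$ does not depend on $Z$, the same answer is correct at all noise levels. The simulator can therefore learn it gradually. It adds noise one attribute at a time, and then trains an online learner while undoing these steps.

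We state the result for *tests* $D_j(x_j,z,y)\in[0,1]$, which may be randomized. An attack corresponds to the test $g_j(A_j(z,y),x_j)$.

**Algorithm 2** (input $z$; parameters $T,h,\eta,\pi$).

1. Set $z^0=z$ and draw $L$ uniformly from $\{0,\dots,h-1\}$.
2. For $\ell=1,\dots,L$, choose $j\in T$ uniformly, redraw attribute $j$ of $z^{\ell-1}$ to get $z^\ell$, and set
$$u_\ell(y)=\tfrac13\big(1+\widehat D_j(z_j^{\ell-1},z^\ell,y)\big).$$
3. Feed $u_L,\dots,u_1$, in this order, to a fresh learner. Output a sample $\mathsf{Sim}(z)$ from its next distribution.

**Theorem 3.** *Consider a release game in which $Y$ has any finite range and $I(X;Y)\le k$ bits. Let $\pi$ be the law of $Y$, let $|T|=t$, and let $h=\lceil\sqrt{\varepsilon t}\rceil$. For a suitable $\eta$,*

$$\frac1t\sum_{i\in T}\mathbb E\big[D_i(X_i,Z,Y)-D_i(X_i,Z,\mathsf{Sim}(Z))\big]\le\frac{8\sqrt{k+1}}{(\varepsilon t)^{1/4}}.$$

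*If $Y\in\{0,1\}^k$, one may take $\pi$ uniform, and the bound then holds for each fixed record.*

Together with Theorem 2, this determines the second exponent.

**Corollary 2.** *In the parameter range of Corollary 1, the largest possible number of $\gamma$-exposed attributes in a release game is $\Theta(k^2/(\varepsilon\gamma^4))$.*

The theorem also covers the publication of a whole model.

**Corollary 3.** *Let a model described by $K$ bits be trained on $N$ i.i.d. records, and let the victim be a uniformly random training record. Give the adversary the model and a $k$-bit output on the victim. Then $O((k+K/N)^2/(\varepsilon\gamma^4))$ attributes are $\gamma$-exposed.*

### B. A Real/Ideal Theorem

So far the simulator depends on the attack. For most attributes, a single simulator handles all attacks in a given class.

**Theorem 4.** *Consider a release game with $Y\in\{0,1\}^k$, and a finite class $\mathcal D$ of Boolean tests closed under complement. For all but $O(k^2/(\varepsilon\gamma^4))$ attributes $i$, there is a simulator $\mathsf{Sim}_i$ such that every $D\in\mathcal D$ satisfies*

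$$\big|\mathbb E D(X_i,Z,Y)-\mathbb E D(X_i,Z,\mathsf{Sim}_i(Z))\big|\le\gamma.$$

*The simulator makes $O(2^kk/\gamma^2)$ evaluations of tests in $\mathcal D$. Its advice consists of $O(k\log|\mathcal D|/\gamma^4)$ names of tests and attributes.*

Taking all tests gives statistical indistinguishability. Taking small circuits and $k=O(\log n)$ gives computational indistinguishability with an efficient simulator, provided the $Q_j$ can be sampled efficiently.

### C. Boolean Attributes

We return to the setting of [1]: Boolean attributes, exact recovery, and $\mathsf{gen}_\rho$ with $\rho=1-\varepsilon$. For uniform inputs and a Boolean model $f$, Bayes' rule gives, in the notation of [11],

$$\mathsf{adv}_i=\tfrac12\mathbb E|\mathrm T_\rho\mathrm D_if|\le\tfrac12\sqrt{\mathbf{Inf}_i^{(\rho^2)}[f]}.$$

The stable influences sum to at most $1/(1-\rho^2)$, so at most $1/(4\varepsilon\gamma^2)$ attributes are exposed. Correlation between attributes changes the exponent.

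**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge1$, $\gamma\le c$ and $\varepsilon\le\varepsilon_0(k,\gamma)$. For some $n$, there are a population on $\{-1,1\}^n$ and a deterministic model with $k$ output bits that $\gamma$-exposes at least $ck^2/(\varepsilon\gamma^4)$ attributes to exact recovery under $\mathsf{gen}_{1-\varepsilon}$.*

In the proof, the bit flips drive a random walk on a hypercube near its cutoff [17]. The walk is hidden among decoys, as in channel resolvability [18], and the model output rules out enough decoys to find it. Our $\varepsilon_0$ is extremely small.

**Question 2.** *What is the exponent of $1/\gamma$ for Boolean attributes at a fixed noise rate?*

## VI. Connections with Other Cryptographic Notions

**Leakage simulation.** The leakage simulation lemma [19] fabricates a short auxiliary input from everything else that the distinguisher sees. In Theorem 4 the distinguisher also sees $X_i$, which the simulator lacks. Without noise this can fail for every $i$, as parity shows.

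**Disclosure prevention.** Dwork and Naor [20] showed that any useful release causes a disclosure for some side information. Our results bound the extent of attribute disclosure when the side information is a noisy copy of the data. Reading "attribute" as "individual" gives a statement about arbitrarily correlated databases.

**Secure computation.** Dual-execution protocols [21] let a malicious party learn one extra bit of its choice. Wu et al. suggested that the MI framework might clarify the consequences. The chosen bit can depend on the party's side information, so this is a query game, with the protocol's output counted in $k$. Theorem 1 bounds the number of exposed attributes of the honest input, independently of its length and distribution.

## Appendix

### Proof of Lemma 1

Let $r=u-\mathbb E_pu\in[-1,1]$. By convexity,

$$\cosh(\eta\max\{0,R+r\})\le\cosh(\eta(R+r))\le\cosh(\eta R)\cosh\eta+r\sinh(\eta R)\sinh\eta.$$

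The last term has $\pi$-mean zero, by the choice of $p$. Hence, at all times,

$$\mathbb E_\pi e^{\eta R}\le2\,\mathbb E_\pi\cosh(\eta R)\le2(\cosh\eta)^h\le2e^{\eta^2h/2}.$$

At the end of $I$ we have $R(y)\ge\sum_{s\in I}r_s(y)$. Now apply the variational inequality $\eta\,\mathbb E_PR\le\mathrm{KL}(P\|\pi)+\ln\mathbb E_\pi e^{\eta R}$. □

### Proof of Lemma 2

For $|\theta|\le\pi$,

$$|1-\varepsilon+\varepsilon e^{\mathrm i\theta}|^2=1-4\varepsilon(1-\varepsilon)\sin^2(\theta/2)\le e^{-2\varepsilon\theta^2/\pi^2}.$$

Fourier inversion bounds each point probability by $\frac1{2\pi}\int_{\mathbb R}e^{-\varepsilon t\theta^2/\pi^2}d\theta=\sqrt{\pi/(4\varepsilon t)}$. □

### Proof of Theorem 1

Let $\sigma=\sqrt{\varepsilon t}$. We may assume $k\le\sigma$, as the bound is otherwise trivial. Put $h=(k\sigma^2)^{1/3}\le\sigma$ and $\lambda=h/t$. Fix the record $x$, the side information outside $T$, and any coins of the attacks. Let the target $i$ be uniform in $T$, and let $B\subseteq T$ be the set of redrawn attributes. Define

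$$\Gamma_y(B,Z)=\frac1{|B|}\sum_{j\in B}g_j(A_j(Z,y),x_j),\qquad\Psi=\max_y\Gamma_y.$$

Given $(B,Z,Y)$, the target is uniform in $B$. The attacks therefore gain at most $\mathbb E\Psi(B,Z)$ on average.

*The extra noise is hard to notice.* Let $B'=B\cup H$ and $\varepsilon'=\varepsilon+(1-\varepsilon)\lambda$. Then $(B',Z',i)$ has the law of $(B,Z,i)$ at noise rate $\varepsilon'$. The two laws agree conditionally on the size of the redrawn set. Their total variation distance is thus that between $\mathrm{Bin}(t-1,\varepsilon')$ and $\mathrm{Bin}(t-1,\varepsilon)$. The divergence of the first from the second is at most

$$\frac{t(\varepsilon'-\varepsilon)^2}{\varepsilon(1-\varepsilon)}\le\frac{h^2}{\sigma^2}.$$

By Pinsker's inequality, $\mathbb E\Psi(B',Z')\ge\mathbb E\Psi(B,Z)-h/\sigma$.

*The scores are accurate.* Condition on $(B',Z',i)$. Each $j\in B'\setminus\{i\}$ lies in $H$ independently with probability $p=\lambda/\varepsilon'$. When it does, $Z_j$ is an independent $\varepsilon$-noisy copy of $x_j$.

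For the analysis, also put $i$ into $H$ with probability $p$, with a fresh noisy copy of $x_i$ as its label. This changes the gain by at most $p\le h/\sigma^2\le h/\sigma$. After the change, given $(B',Z')$, the target is uniform in $B'$ and independent of $\tilde y$. The simulator then gains $\mathbb E\Gamma_{\tilde y}(B',Z')$.

Given $(B',Z')$, the score $S_y$ in step 2 has mean $p|B'|\Gamma_y$. It is a sum over $j\in B'$ of independent terms, which are bounded by 2 and vanish outside $H$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\max_y|S_y-\mathbb ES_y|\le4\sqrt{2\ln2^{k+1}}\;\mathbb E\sqrt{|H|}\le7\sqrt{kp|B'|}.$$

Since $\tilde y$ maximizes the score, the conditional mean of $\Psi-\Gamma_{\tilde y}$ is at most $14\sqrt{k/(p|B'|)}$. We have $|B'|\sim1+\mathrm{Bin}(t-1,\varepsilon')$, so $\mathbb E[1/|B'|]\le1/(\varepsilon't)$. By Jensen's inequality, the unconditional mean is at most $14\sqrt{k/h}$.

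The total loss is at most $2h/\sigma+14\sqrt{k/h}=16(k/\sigma)^{1/3}$. □

### Proof of Theorem 2

*Parameters.* Let $\sigma=\sqrt{\varepsilon n}$. Take $h=\lceil(k\sigma^2)^{1/3}\rceil$ for part 1 and $h=\lceil5\sigma\rceil$ for part 2. Set

$$d=\lceil n/h\rceil,\qquad L=\lceil5\sigma/h\rceil,\qquad\alpha=\tfrac1{600}\sqrt{k/h}.$$

For each *stage* $j=0,\dots,L-1$, let

$$m_j=\lfloor(n-1)(1-\varepsilon)-2\sigma\rfloor+jh,\qquad c_j=j\alpha/4.$$

Using $n\ge2\sigma^2$ and $\sigma\ge\max\{100,k\}$, we get

$$\alpha\le1,\qquad c_j\le\tfrac12,\qquad d\le2n/h,\qquad n/4+d\le m_j\le n-1.$$

*The population.* For each stage, draw an independent uniform secret $s^j\in\{-1,1\}^k$. For each $d$-subset $U\subseteq[n]$, independently draw

$$\xi^j_U\sim N(a_js^j,I_k),\qquad\text{where }a_j^2\binom{m_j}{d-1}=\frac{\alpha^2}k.$$

A *challenge* is a tuple $(i,j,S,e)$ with $S\subseteq[n]\setminus\{i\}$, $|S|=m_j$ and $e\in\{-1,1\}^k$. Its *answer* is

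$$b=\operatorname{sign}\Big\langle e,\sum_{U:\ i\in U\subseteq S\cup\{i\}}\xi^j_U\Big\rangle.$$

Given the secrets, its mean is

$$\beta(s^j,e)=2\Phi\big(\alpha\langle s^j,e\rangle/k\big)-1.$$

For each challenge, independently draw a uniform ordered pair $(w_+,w_-)$ of distinct passwords from $\mathbb Z_8$. Split the pair into uniform additive shares over $\mathbb Z_8^2$, and store one share in each attribute of $S$. Store the reordered pair $(w_b,w_{-b})$ in attribute $i$. Finally, share the secrets additively among all $n$ attributes. The record contains nothing else, so its domains are finite.

A guess for attribute $i$ names a challenge $(i,j,S,e)$ and a password. It earns $c_j+\frac12$ if the password is $w_b$, earns $c_j$ if it is $w_{-b}$, and earns 0 otherwise. This is a function of the guess and $X_i$.

*The side information.* Let $K\not\ni i$ be the set of unerased attributes. We say that stage $j$ is *current* if $m_j\le|K|<m_j+h$. By Chebyshev's inequality, some stage is current with probability at least $3/4$. Fix such a $K$ and its current stage $j$.

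The shares of the secrets reveal nothing, since attribute $i$ is missing. The visible data for a challenge $(i',j',S,e)$ are independent of all the secrets and Gaussian vectors unless $S\cup\{i'\}\subseteq K$. In that case they depend on these only through vectors $\xi^{j'}_U$ with $U\subseteq K$.

We give the simulator all vectors with $U\subseteq K$, which can only help it. Given the secrets, the answers to challenges for target $i$ are independent of this enlarged view, because they involve only sets $U\ni i$.

*The current secret is almost unknown.* A sufficient statistic for $s^j$ has law $N(\sqrt J s^j,I_k)$, where

$$J=a_j^2\binom{|K|}{d}=\frac{\alpha^2}k\cdot\frac{|K|-d+1}d\prod_{m=m_j}^{|K|-1}\frac{m+1}{m-d+2}\le\frac{\alpha^2h}{k}\Big(1+\frac{4d}n\Big)^h\le\frac{e^8}{600^2}<\frac1{100}.$$

The posterior of $s^j$ is a product distribution. Its coordinate means $\mu_l$ satisfy $\mathbb E|\mu_l|=2\Phi(\sqrt J)-1\le0.08$.

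For every $e$, the function $\beta(\cdot,e)$ has mean zero under the uniform distribution, and flipping one coordinate changes it by at most $1.6\alpha/k$. Couple the posterior to the uniform distribution so that coordinate $l$ differs with probability $|\mu_l|/2$. This gives

$$\mathbb E\max_e\big|\mathbb E[\beta(s^j,e)\mid\text{view}]\big|\le\frac{0.8\alpha}k\sum_l\mathbb E|\mu_l|\le0.064\alpha.\tag{2}$$

*The simulator's gain.* Suppose it names $(i,j',S,e)$.

- If $S\not\subseteq K$, the passwords are independent of its view. It gains $(2c_{j'}+\frac12)/8<\frac14$ in expectation. This covers every $j'>j$.
- If $S\subseteq K$, the password $w_\pm$ gains $c_{j'}+\frac14\pm\frac14\mathbb E[\beta(s^{j'},e)\mid\text{view}]$. For $j'<j$ this is at most $c_j+\frac14$, since $|\beta|\le\alpha$. For $j'=j$ we use (2).

Its expected gain given $K$ is therefore at most $c_j+\frac14+0.016\alpha$.

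*The attack.* In part 1, let $Y$ encode the secret of the current stage, or a fixed string if no stage is current. The stage is determined by $Z$, and the secret by $X$. In part 2 there is only one stage, and $Y$ encodes $s^0$.

The adversary picks any $S\subseteq K$ of size $m_j$, takes $e=s^j$, and submits $w_+$. It gains

$$c_j+\tfrac14+\tfrac14(2\Phi(\alpha)-1)\ge c_j+\tfrac14+0.17\alpha.$$

When no stage is current, it copies the optimal simulator. Hence $\mathsf{adv}_i\ge\frac34\cdot0.154\alpha\ge\alpha/10$. Finally, $\alpha=\Theta((k/\sigma)^{1/3})$ in part 1 and $\alpha=\Theta((k/\sigma)^{1/2})$ in part 2. □

### Proof of Theorem 3

Let $\sigma=\sqrt{\varepsilon t}$; we may assume $\sigma\ge1$. Fix the record $x$ and the side information outside $T$. Let $P$ be the law of $Y$ given $X=x$, and let $B$ denote the bound in Lemma 1.

*An infinite run.* Start from $Z^0=x$ on $T$. In round $s=1,2,\dots$, choose $J_s\in T$ uniformly, redraw that attribute to get $Z^s$, and define $u_s$ as in Algorithm 2.

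Independently choose a uniform $U\in\{0,\dots,h-1\}$, and cut the rounds into blocks ending at the integers congruent to $U$ modulo $h$. Run a fresh learner backward through each block. Let $p_s$ be the distribution it plays at round $s$, and put $r_s=\mathbb E_Pu_s-\mathbb E_{p_s}u_s$.

The learner computes $p_s$ from $u_{s+L},\dots,u_{s+1}$, where $L=(U-s)\bmod h$ is uniform. Thus a sample from $p_s$ is an execution of $\mathsf{Sim}(Z^s)$ with fresh coins.

*Weights that reproduce the noise.* Let $C_s=\{J_1,\dots,J_{s-1}\}$. If $|C_s|=m<t$, set

$$\omega_s=\binom{t-1}m\varepsilon^m(1-\varepsilon)^{t-m}.$$

In the $a$-th round with $C_s=T$, set $\omega_s=(1-\varepsilon)\varepsilon^{t-1+a}$. The sequence $(\omega_s)$ is unimodal and almost surely tends to zero. By Lemma 2, it is at most $1/\sigma$.

The expected number of rounds with $|C_s|=m<t$ is $t/(t-m)$. By symmetry, every $C\subseteq T$ satisfies

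$$\mathbb E\sum_s\omega_s\mathbf 1[C_s=C]=\varepsilon^{|C|}(1-\varepsilon)^{t-|C|}.$$

For $C=T$ this is a geometric series. In particular, $\mathbb E\sum_s\omega_s=1$.

The weight $\omega_s$ depends only on $J_1,\dots,J_{s-1}$. So, when rounds are weighted by $\omega_s$, the vector $Z^{s-1}$ is distributed as $x$ with independent $\varepsilon$-noise on $T$, and $i=J_s$ is uniform and independent of it. Consequently $Z^s$ is side information for target $i$, and $Z_i^{s-1}$ is an independent $\varepsilon$-noisy copy of $x_i$. By (1), the conditional version of the gap in the theorem equals $3\,\mathbb E\sum_s\omega_sr_s$.

*The weighted regret.* For $v>0$, the set $I_v=\{s:\omega_s>v\}$ is a finite interval. On average over $U$, it meets at most $1+|I_v|/h$ blocks. By Lemma 1, each of them contributes at most $B$ to $\sum_{s\in I_v}r_s$. Therefore

$$\mathbb E\sum_s\omega_sr_s=\mathbb E\int_0^{1/\sigma}\sum_{s\in I_v}r_s\,dv\le B\Big(\frac1\sigma+\frac1h\Big).$$

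The mean of $\mathrm{KL}(P\|\pi)$ over $x$ is at most $k\ln2$. For uniform $\pi$ on $\{0,1\}^k$, this bound holds for every $x$. Put $\kappa=(k+1)\ln2$ and $\eta=\sqrt{2\kappa/h}$. Since $\sigma\le h\le2\sigma$, the gap is at most

$$3\sqrt{2\kappa h}\Big(\frac1\sigma+\frac1h\Big)\le9\sqrt{\kappa/\sigma}\le8\sqrt{(k+1)/\sigma}.\qquad\square$$

### Proof of Corollary 3

Let $\theta$ be the model. Independence of the records gives $\sum_aI(X^a;\theta)\le K$. The victim's record $X$ is independent of its uniform index, so $I(X;\theta)\le K/N$. The output adds at most $k$ bits. Apply Theorem 3 to the set of exposed attributes. □

### Proof of Theorem 4

Let $t=\lceil16^4(k+1)^2/(\varepsilon\gamma^4)\rceil$, so that $h=O(k/\gamma^2)$. A *script* is a list of fewer than $h$ pairs $(j,D)$ with $j\in[n]$ and $D\in\mathcal D$. It specifies a run of Algorithm 2, with uniform prior, in which the length, the attributes and the tests are read from the list.

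Call $i$ *bad* if every mixture of scripts has real-minus-ideal gap greater than $\gamma/2$ on some test. By the minimax theorem, each bad $i$ has a mixture $D_i$ of tests whose gap exceeds $\gamma/2$ against every script.

Suppose that $T$ consists of $t$ bad attributes. Algorithm 2, run with the randomized tests $D_i$, is a mixture of scripts. By Theorem 3 its average gap is at most $\gamma/2$, a contradiction.

For an attribute that is not bad, sample $O(\log|\mathcal D|/\gamma^2)$ scripts from a good mixture. By Hoeffding's inequality and a union bound, some such sample has average gap at most $\gamma$ on all of $\mathcal D$. The simulator runs a uniformly chosen script from this sample. Closure under complement gives the absolute value. □

### Proof of Theorem 5

Fix $\lambda\ge k^2$. We first obtain average advantage $\Omega(\sqrt k\,\lambda^{-1/4})$ with $n=\lfloor2\lambda/\varepsilon\rfloor$ attributes. For a parameter $1\le q\le\sqrt\lambda$, and $K\sim\mathrm{Poisson}(\lambda)$, define

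$$r=e^{-1/(q\sqrt\lambda)},\qquad\mu_K=q\,r^{K-\lambda},\qquad F(x)=\mathbb E_K\,e^{\mu_Kx-\mu_K^2/2}.$$

*Step 1: a Gaussian experiment.* Let $Q$ be the law of a pair $(x,x')$ of standard normals with correlation $r$. Draw a uniform sign $b$ and a uniform $W\in[M]$. The observer sees $M$ conditionally independent pairs. Pair $W$ has density $F(x)$ with respect to $Q$ if $b=1$, and $F(x')$ if $b=-1$. The other pairs have law $Q$. Put

$$\Lambda_w=\frac{F(x_w)+F(x'_w)}2,\qquad\theta_w=\frac{F(x_w)-F(x_w')}{2\Lambda_w},\qquad p_w=\frac{\Lambda_w}{\sum_v\Lambda_v}.$$

The posterior of $W$ is $(p_w)$, and the posterior mean of $b$ is $\bar\theta=\sum_wp_w\theta_w$. The best probability of guessing $b$ is $(1+G(M))/2$, where

$$G(M)=\mathbb E|\bar\theta|=\frac1{2M}\,\mathbb E_{Q^M}\Big|\sum_w\big(F(x_w)-F(x'_w)\big)\Big|.\tag{3}$$

Let $s^2=q^2(1-r)/2$, so that $0.3q/\sqrt\lambda\le s^2\le1$. Let $\nu_K=sr^{K-\lambda}$. Given $K$ and $b=1$, half the log-likelihood ratio for $b$ in pair $W$ is $\mu_K(x_W-x_W')/2$, which has law $N(\nu_K^2,\nu_K^2)$.

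An observer who knows $W$ can guess the sign of $x_W-x'_W$. Since $|K-\lambda|\le2\sqrt\lambda$ with probability at least $3/4$,

$$\mathbb E|\theta_W|\ge\mathbb E[2\Phi(\nu_K)-1]\ge0.06s.$$

Revealing $K$ can only increase the fourth moment of the posterior mean. For standard normal $\zeta$ and all $\nu\ge0$, we have $\mathbb E\tanh^4(\nu^2+\nu\zeta)\le10\nu^4$. Also $\mathbb Ee^{-a(K-\lambda)}\le e^{\lambda a^2/2}$ for $a\ge0$. Hence

$$\mathbb E\theta_W^4\le10\,\mathbb E\nu_K^4\le10e^8s^4.$$

Fix an absolute constant $\delta\le1/4$ with $2(20e^8\delta)^{1/4}\le0.03$. If $|K-\lambda|\le a\sqrt\lambda$, then $|\mu_K-q|\le e^a$. Given $K$, the coordinates of pair $W$ have unit variance and means $\mu_K,\mu_{K+1}$ in some order. So both lie within a constant of $q$ with probability at least $1-\delta$.

For such $x$, the formula $F(x)=e^{x^2/2}\mathbb E_Ke^{-(x-\mu_K)^2/2}$ gives $\ln F(x)=x^2/2+O(1)$. Thus, with $H=q^2/2$ and some $\Delta=O(q)$,

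$$\Pr[\,|\ln\Lambda_W-H|>\Delta\,]\le\delta.\tag{4}$$

*Step 2: the effect of the decoys.* Swapping the coordinates of a pair $w\ne W$ preserves the joint law and all the $p_v$, and negates $\theta_w$. Hence $\mathbb E\bar\theta^2=\mathbb E\bar\theta\theta_W=\mathbb Ep_W\theta_W^2$, and $\mathbb E(\theta_W-\bar\theta)^2=\mathbb E(1-p_W)\theta_W^2$. By Cauchy–Schwarz,

$$\mathbb E|\theta_W|-\big(\mathbb E[1-p_W]\,\mathbb E\theta_W^4\big)^{1/4}\le G(M)\le\big(\mathbb E[p_W]\,\mathbb E\theta_W^4\big)^{1/4}.\tag{5}$$

Each decoy has $\mathbb E\Lambda_w=1$, so (4) gives

$$\mathbb E[1-p_W]\le\delta+(M-1)e^{\Delta-H}.$$

For a decoy, the variable $\Lambda_w\mathbf 1[\Lambda_w\le e^{H+\Delta}]$ has mean at least $3/4$ by (4), and variance at most $e^{H+\Delta}$. By Chebyshev's inequality, the $\Lambda_w$ of the decoys sum to at least $(M-1)/2$ except with probability $16e^{H+\Delta}/(M-1)$. So

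$$\mathbb E[p_W]\le\delta+18e^{H+\Delta}/(M-1).$$

Let $M_0$ be the largest power of two with $M_0-1\le\delta e^{H-\Delta}$. There is an absolute integer $C$ such that $2^\ell\ge72e^{2\Delta}/\delta^2$ for all integers $\ell\ge Cq$. For such $\ell$, we have $\mathbb E[1-p_W]\le2\delta$ at $M=M_0$, and $\mathbb E[p_W]\le2\delta$ at $M=2^\ell M_0$. By (5),

$$G(M_0)-G(2^\ell M_0)\ge0.03s.$$

If $k\ge C$, take $q=k/C$ and $\ell=k$. Otherwise take $q=1$ and $\ell=C$, and keep the one of the $C$ doublings across which $G$ drops most. In both cases we obtain a power of two $M$ and an integer $k'\le k$ with

$$G(M/2^{k'})-G(M)=\Omega(\sqrt k\,\lambda^{-1/4}).\tag{6}$$

*Step 3: Boolean attributes.* Take a large $L>\mu_0^2$. Let $\mathcal V$ be the law of $L$ independent signs of mean $r$. Choose $v_1,\dots,v_n\in\{-1,1\}^L$ whose empirical distribution tends to $\mathcal V$ as $\varepsilon\to0$. With products taken coordinatewise, define the homomorphism $\varphi(x)=\prod_{j:x_j=-1}v_j$.

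Draw $X\in\{-1,1\}^n$ and $W\in[M]$ uniformly. Let $V_W=\varphi(X)\xi$, where $\xi$ consists of independent signs of mean $\mu_0/\sqrt L$. Let the other $V_w$ be independent and uniform. For now, give $V$ to both worlds, and set $Y=W\bmod2^{k'}$.

For target $i$, let $z^+$ be $Z$ with coordinate $i$ set to 1, and put $u_w=V_w\varphi(z^+)$. The string $Z$ is independent of $(u,W,X_i)$, so only $u$ is relevant. The decoys $u_w$ are independent and uniform. The vector $u_W$ is the product of $\xi$, of the $v_j$ at flipped positions $j\ne i$, and of $v_i$ if $X_i=-1$.

Each position flips with probability $\varepsilon/2$. As $\varepsilon\to0$, the product over flipped positions therefore converges in law, uniformly in $i$, to a product of $K$ independent samples from $\mathcal V$. In the limit, given $X_i=1$, the density of $u_W$ with respect to the uniform distribution is

$$F_L(u)=\mathbb E_K\prod_{l=1}^L\big(1+\mu_Ku_l/\sqrt L\big).$$

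Given $X_i=-1$, it is $F_L(uv_i)$. The sample space is finite, so the optimal success probability, averaged over $i$, tends to $(1+G_L(M))/2$, where

$$G_L(M)=\frac1{2M}\,\mathbb E\Big|\sum_w\big(F_L(u_w)-F_L(u_wv)\big)\Big|$$

for independent uniform $u_w$ and $v\sim\mathcal V$. Revealing $Y$ replaces $M$ by $M/2^{k'}$.

Now let $L\to\infty$. By the central limit theorem, the pairs $L^{-1/2}(\sum_lu_{w,l},\sum_lu_{w,l}v_l)$ converge jointly to independent samples from $Q$. Since $\mu_K\le\mu_0$, expanding the logarithm of each product shows that the values of $F_L$ converge jointly in law to the corresponding values of $F$. Their second moments are at most $e^{\mu_0^2}$. Therefore $G_L(M)\to G(M)$, by (3).

Fix $L$ large, and then $\varepsilon_0$ small. By (6), the average advantage is at least $c_1\sqrt k\,\lambda^{-1/4}$ for an absolute constant $c_1>0$.

*Step 4: a deterministic model and many exposed attributes.* Fix a value of $V$ that preserves this average, and let the population be the law of $X$ given $V$. The conditional law of $Y$ given $X$ is a mixture of deterministic functions. Telling the adversary which function is used can only help, so one of them also preserves the average.

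Put $a=c_1\sqrt k\,\lambda^{-1/4}$. By Theorem 3 and $\varepsilon n\ge\lambda$, the $\lfloor\tau n\rfloor$ largest advantages sum to at most $12\tau^{3/4}n\sqrt k\,\lambda^{-1/4}$. For a small absolute constant $\tau$, this is at most $an/2$. The remaining advantages then sum to at least $an/2$, so the largest of them is at least $a/2$. Thus at least $\tau n$ attributes have advantage at least $a/2$.

Finally, take $\lambda=(c_1/2)^4k^2/\gamma^4$, which is at least $k^2$ when $\gamma\le c_1/2$. Then $a/2=\gamma$ and $\tau n=\Omega(k^2/(\varepsilon\gamma^4))$. □
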